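# PENALTY PATH-FOLLOWING IN ELASTIC CONTACT PROBLEMS WITH A FLAT CONTACT ZONE

Claude

*Autonomous unpublished manuscript*

### Abstract

Frictionless contact of a linearly elastic body with a rigid obstacle is considered in two and three dimensions, discretized by Lagrange finite elements with nodal constraints. The possible contact zone is assumed to lie in the interior of a flat face. Near this zone the material is homogeneous and isotropic, and the mesh is quasi-uniform of size $h$. It is shown that exponential penalty path-following, with one full Newton step per parameter value, reaches the accuracy $\varepsilon$, relative to the penetration of the unconstrained solution, in $O(\ln^2(1/(h\varepsilon)))$ steps. The bound is uniform in the load and the obstacle, and it needs neither strict complementarity nor an M-matrix property. It rests on a maximum norm estimate for elastic bodies supported by arbitrary nodal springs. For logarithmic and power barriers in three dimensions, the same fixed-factor algorithm needs in the worst case a number of steps that grows at least like a power of $1/h$.

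**Keywords:** penalty/barrier, path-following, Signorini problem, finite elements, iteration complexity.

**2020 Mathematics Subject Classification:** 49M15, 65K15, 65N30, 74M15, 90C51.

## 1 Introduction

We study how many Newton steps a penalty path-following method needs for the discretized Signorini problem

$$\tfrac12a(v,v)-\ell(v)\to\min!\qquad\text{subject to}\quad v\in V_h,\quad v_d(\xi^j)\le b_j,\quad j=1,\dots,n.\tag{1}$$

Here $v$ is the displacement of a body $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$. The linear load functional $\ell$ and the vector $b\in\mathbb R^n$ of gaps to the obstacle are arbitrary. Throughout we assume:

- (i) $\Omega$ is a bounded Lipschitz polyhedral domain, clamped on a closed set $\Gamma_D\subset\partial\Omega$ of positive measure. The form $a$ is that of linear elasticity with a bounded, symmetric, uniformly positive definite elasticity tensor.
- (ii) The possible contact zone $\Gamma_C$ is a compact subset of the plane $\xi_d=0$. Within some distance $8r_0>0$ of $\Gamma_C$, the body coincides with the half-space $\xi_d<0$, there is no point of $\Gamma_D$, and the material is isotropic with constant Lamé moduli $\lambda_1\ge0$, $\lambda_2>0$.
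- (iii) $V_h$ consists of the continuous piecewise polynomial fields of a fixed degree that vanish on $\Gamma_D$, on a conforming simplicial mesh resolving $\Gamma_D$. Each element meeting the neighborhood in (ii) has diameter at most $h\le1/2$ and contains a ball of radius $\vartheta h$. The points $\xi^j$ are the Lagrange nodes in $\Gamma_C$.

Grossmann [6] analyzed path-following with one Newton step per level for a wide class of penalty and barrier functions. Under strict complementarity and second order conditions, the path is Lipschitz continuous for small parameters $s$, and the radius of contraction of Newton's method is proportional to $s$. Hence some fixed reduction $s\mapsto\nu s$ gives linear convergence. The constants depend on the individual problem, so this theory does not tell how $\nu$ behaves under mesh refinement, or which embedding to choose.

For (1), self-concordance theory [12] gives $O(\sqrt n)$ Newton steps per halving of the parameter, where $n$ is of order $h^{1-d}$. We know of no earlier bound for Newton's method on (1) that is polylogarithmic in $1/h$. Path-following for elastic contact is studied in function space in [19]. Small Newton counts for a Signorini problem are observed in [7], while [14] documents the growth of active set iterations under refinement. Bounds below $\sqrt n$ are known for symmetric M-matrices: Vladu [20] obtained the order $n^{1/3}$ for quadratic programs, and [9] treats the related scaling problem. Efficient solvers of another type, based on preconditioned projections, are given in [18].

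We prove that under (i)–(iii) the exponential penalty admits the factor
$$\nu=1-c/\ln(1/(h\varepsilon))$$
all the way from the unconstrained solution down to $s=\varepsilon$ (Theorem 3). For $d=3$ the logarithmic barrier requires $1-\nu=O(h^{1/2})$, and the $p$-th power barrier $1-\nu=O(h^{1/(p+2)})$ (Theorem 4).

The main task is a mesh-independent maximum norm version of Lemma 1 in [6]. It amounts to a weak maximum principle for normal displacements prescribed on an arbitrary set of nodes (Theorem 1); for scalar equations such principles go back to Schatz [16]. The Lamé system has no comparison principle. On a half-space, however, the normal stiffness is a multiple of $(-\Delta)^{1/2}$, a classical fact [8] used for regularity theory in [15]. Discretization disturbs this structure by a term that is not small. We show that, relative to a smoothed continuous operator, this term is positive definite and decays, and that these two properties suffice.

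The positive constants $c,C$ depend only on the data in (i), (ii), on $\vartheta$ and on the polynomial degree. We write $\|\cdot\|$ for the maximum norm of vectors and the induced matrix norm, and $|\cdot|$ for the Euclidean norm. The $L^2$ and $H^1$ norms are $\|\cdot\|_0$ and $\|\cdot\|_1$, with the domain as a second index where needed.

## 2 Parameter dependent linear systems

Put $Tv:=(v_d(\xi^j))_{j=1}^n$. Minimizing the energy for given $x=Tv$ reduces (1) to

$$f(x):=\tfrac12(x-\hat x)^TQ(x-\hat x)\to\min!\qquad\text{subject to}\quad x\le b.\tag{2}$$

Here $\hat x$ belongs to the unconstrained minimizer, and $x^TQx=\min\{a(v,v):v\in V_h,\ Tv=x\}$. The trace inequality and extension by zero nodal values give

$$ch^{d-1}|x|^2\le x^TQx\le Ch^{d-2}|x|^2,\qquad n\le Ch^{1-d}.\tag{3}$$

The compliance matrix $G:=Q^{-1}$ maps nodal forces $\mu$ to normal displacements. The Newton matrices of penalty/barrier methods for (2) are $Q+D$ with diagonal $D\ge0$. The next lemma removes the dependence on $D$ by the convexity argument known from weighted least squares [2].

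**Lemma 1.** *Let $G=Q^{-1}$ be symmetric positive definite and suppose that, for all $\mu\in\mathbb R^n$,*

$$|(G\mu)_j|\le1\ \text{ whenever }\mu_j\ne0\quad\Longrightarrow\quad\|G\mu\|\le C_0.\tag{4}$$

*Then $\|(Q+D)^{-1}D\|\le C_0$ for every diagonal $D\ge0$.*

**Proof.** By continuity we may assume $D>0$. Then $(Q+D)^{-1}D=G(G+D^{-1})^{-1}$. For positive definite $A$ and $t\ge0$, the Sherman–Morrison formula shows that $(A+t\mathbf e_j\mathbf e_j^T)^{-1}$ is a convex combination of its value at $t=0$ and its limit for $t\to\infty$. This limit is obtained by deleting row and column $j$ of $A$, inverting, and bordering with zeros.

Treating one index after the other, we write $(G+D^{-1})^{-1}$ as a convex combination of the bordered matrices $(G_{NN})^{-1}$, $N\subset\{1,\dots,n\}$. Such a matrix maps a vector $q$ to a vector $\mu$ supported in $N$ with $(G\mu)_N=q_N$. Now (4) applies. ∎

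We next give a sufficient condition for (4). Let $\mathbb T$ be a flat $(d-1)$-dimensional torus of period at least one, with distance $|\xi-\eta|$ and $L^2$ product $\langle\cdot,\cdot\rangle$. Put
$$\rho(\xi):=(1+|\xi|)^{-d}.$$
We consider operators

$$Sz(\xi)=S_0z(\xi)+\mathrm{p.v.}\!\int_{\mathbb T}J(\xi-\eta)\big(z(\xi)-z(\eta)\big)\,d\eta,\qquad c|\xi|^{-d}\le J(\xi)\le C|\xi|^{-d},\tag{5}$$

with an even kernel $J$ and any number $S_0>0$.

**Lemma 2.** *Let $\xi^1,\dots,\xi^n\in\mathbb T$ have mutual distances at least $c$. Let $\beta$ be smooth with $|\beta|\le C\rho$ and $\int\beta\ge1/2$, and put $\beta_j:=\beta(\cdot-\xi^j)$. Suppose that*

$$G_{ij}=\langle\beta_i,S^{-1}\beta_j\rangle+E_{ij},\qquad E=E^T\succeq cI,\qquad\max_i\sum_j\frac{E_{ij}^2}{\rho(\xi^i-\xi^j)}\le C.\tag{6}$$

*If $|(G\mu)_j|\le1$ whenever $\mu_j\ne0$, then $\mu$ and $z:=S^{-1}\sum_j\mu_j\beta_j$ satisfy*

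$$\|G\mu\|+\|\mu\|+\max_\xi\int\rho(\xi-\eta)z(\eta)^2d\eta\le C_0,\tag{7}$$

*where $C_0$ depends only on $d$ and the constants $c,C$ in the hypotheses.*

**Proof.** Let $N\ne\emptyset$ be the support of $\mu$. For $R\ge1$ and $\xi^0\in\mathbb T$ define
$$w(\xi):=(1+|\xi-\xi^0|/R)^{-d},\qquad w_j:=w(\xi^j).$$
Until $R$ is fixed, all constants are independent of $R$ and $\xi^0$. One of any two points $\xi,\eta$ is at least $|\xi-\eta|/2$ away from $\xi^0$. Hence

$$w(\xi)w(\eta)\le(2R)^d\big(w(\xi)+w(\eta)\big)\rho(\xi-\eta).\tag{8}$$

If $m$ is Lebesgue measure or the counting measure of the nodes, then

$$\int\rho(\xi-\eta)\Big(\sqrt{w(\xi)}-\sqrt{w(\eta)}\Big)^2dm(\eta)\le\frac CRw(\xi),\qquad\int\rho(\xi-\eta)w(\eta)\,dm(\eta)\le Cw(\xi).\tag{9}$$

To see this, put $r=|\xi-\eta|$ and note that balls of radius $r\ge1$ have measure at most $Cr^{d-1}$. For $r\le R$ the squared difference is at most $Cw(\xi)r^2/R^2$, which contributes $Cw(\xi)/R$. For $r>R$ the integrand is at most $r^{-d}(w(\xi)+w(\eta))$. The term with $w(\xi)$ contributes $Cw(\xi)/R$, and so do the points with $w(\eta)\le2^dw(\xi)$. At the remaining points $r\ge|\xi-\xi^0|/2$, so $r^{-d}\le CR^{-d}w(\xi)$, and we use $\int w\,dm\le CR^{d-1}$. This proves the first inequality, which implies the second.

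We abbreviate
$$W:=\sum_{j\in N}w_j,\qquad X:=\sum_jw_j\mu_j^2,\qquad Y:=\iint\rho(\xi-\eta)\big(w(\xi)+w(\eta)\big)\big(z(\xi)-z(\eta)\big)^2d\xi\,d\eta.$$
Write $w_i=\sqrt{w_iw_j}+\sqrt{w_i}(\sqrt{w_i}-\sqrt{w_j})$. The Cauchy–Schwarz inequality, (6) and (9) give
$$\sum_i\Big(\sum_jE_{ij}(\sqrt{w_i}-\sqrt{w_j})\mu_j\Big)^2\le C\sum_{i,j}\rho(\xi^i-\xi^j)(\sqrt{w_i}-\sqrt{w_j})^2\mu_j^2\le\frac CRX.$$
With $E\succeq cI$ this yields the first of the estimates

$$\sum_iw_i\mu_i(E\mu)_i\ge(c-CR^{-1/2})X,\qquad\sum_iw_i(E\mu)_i^2\le CX.\tag{10}$$

The other follows in the same way from the second part of (9).

Put $\zeta_j:=\langle\beta_j,z\rangle$, so that $G\mu=\zeta+E\mu$. Let $\bar z_j$ be the means of $z$ over disjoint balls of a fixed small radius about the $\xi^j$, and let
$$Y_j:=\int\rho(\xi^j-\eta)\big(w_j+w(\eta)\big)\big(z(\eta)-\bar z_j\big)^2d\eta.$$
Jensen's inequality gives $\sum_jY_j\le CY$. Moreover $w_j(\zeta_j-\bar z_j\int\beta)^2\le CY_j$, and $|\zeta_j|\le1+|(E\mu)_j|$ for $j\in N$. With (10) we obtain

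$$\sum_{j\in N}w_j\bar z_j^2\le C(W+X+Y).\tag{11}$$

For $r_j:=\langle\beta_j,(w_j-w)z\rangle$, the Cauchy–Schwarz inequality and (9) yield
$$r_j^2\le\frac CRw_j\int\rho(\xi^j-\eta)\big(w_j+w(\eta)\big)z(\eta)^2d\eta\le\frac CRw_j\big(w_j\bar z_j^2+Y_j\big).$$
Consequently

$$\Big|\sum_j\mu_jr_j\Big|\le CR^{-1/2}(W+X+Y).\tag{12}$$

Now choose $\xi^0$ as a maximum point of the smooth function $Z(\xi^0):=\int wz^2$. Since $S$ commutes with convolutions, (5) gives $\int w\,S(z^2)=(SZ)(\xi^0)\ge0$. The pointwise identity (cf. [5])
$$\big(2z\,Sz-S(z^2)\big)(\xi)=S_0z(\xi)^2+\int J(\xi-\eta)\big(z(\xi)-z(\eta)\big)^2d\eta$$
therefore implies $\int wz\,Sz\ge cY$. Together with (10) and (12),
$$\begin{aligned}(WX)^{1/2}\ge\sum_jw_j\mu_j(G\mu)_j&=\int wz\,Sz+\sum_j\mu_jr_j+\sum_jw_j\mu_j(E\mu)_j\\&\ge c(X+Y)-CR^{-1/2}(W+X+Y).\end{aligned}$$
Fix $R$ so large that this gives $X+Y\le CW$ and that the factor in (10) is at least $c/2$. By (8) and (11),
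$$W\,Z(\xi^0)=\sum_{j\in N}w_j\int wz^2\le2\Big(\int w\Big)\sum_{j\in N}w_j\bar z_j^2+2(2R)^d\sum_jY_j\le CW.$$
Thus $Z\le C$ everywhere. This bounds the last term in (7), and it gives $\|\zeta\|\le C$.

In particular $|(E\mu)_j|\le C$ on $N$. For an arbitrary center $\xi^0$, (10) now yields $X\le C(WX)^{1/2}$, and so $X\le CW\le C$. Taking $\xi^0=\xi^i$ bounds $\mu_i$ and, by the second part of (10), also $(E\mu)_i$. ∎

## 3 Uniform bounds for the elastic body

We first verify (6) for a thick periodic layer, and then pass to $\Omega$. Let
$$U_t:=\{\xi:\xi_d\le0,\ \operatorname{dist}(\xi,\Gamma_C)<tr_0\},$$
and assume for the present that $h\le r_0/10$. Choose a torus $\mathbb T$ whose period exceeds $1+2\operatorname{diam}U_8$. We regard $U_8$ also as a subset of the layer $\Omega':=\mathbb T\times[-L,0]$, where $L>1+8r_0$. The layer has the moduli $\lambda_1,\lambda_2$, its form is again denoted by $a$, and $V'$ is the space of $H^1$ fields vanishing at $\xi_d=-L$. Its normal stiffness $S$ is defined by
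$$\langle Sz,z\rangle=\min\{a(v,v):v\in V',\ v_d(\cdot,0)=z\}.$$

**Lemma 3.** *If $L$ is large enough, then $S$ has the form (5). Moreover, $S=\sigma(-\Delta)^{1/2}+K*$ with a constant $\sigma>0$ and a bounded function $K$.*

**Proof.** The operator $S$ is a Fourier multiplier. At frequency zero its symbol is $S_0=(\lambda_1+2\lambda_2)/L$. By isotropy and scaling, its symbol at a frequency $\kappa\ne0$ is $|\kappa|\,\sigma(L|\kappa|)$. Here $\sigma(t)$ is the least energy per unit area of a field $v(\xi_d)e^{i\xi_1}$ on $-t<\xi_d<0$ with $v_d(0)=1$ and $v(-t)=0$.

On the half-line the minimizer has the form $(v^0+\xi_dv^1)e^{\xi_d}$, and the minimum is $\sigma=2\lambda_2(\lambda_1+\lambda_2)/(\lambda_1+2\lambda_2)$; see [8]. Extension by zero gives $\sigma(t)\ge\sigma$. Cutting off the half-line minimizer gives $\sigma(t)\le\sigma+Ce^{-t}$ for $t\ge1$. Hence the Fourier coefficients of $K$ are absolutely summable, and $\sup|K|\to0$ for $L\to\infty$.

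The kernel $J_0$ of $(-\Delta)^{1/2}$ on $\mathbb T$ is a positive multiple of the periodization of $|\xi|^{-d}$. It is comparable to $|\xi|^{-d}$ and in particular bounded away from zero. Thus (5) holds with $J=\sigma J_0-K$ for large $L$. ∎

We fix such an $L$. **Until the end of Lemma 5, lengths are measured in units of $h$.** The elements then have diameter at most one and the layer has diameter at most $C/h$. Compliance matrices are multiplied by $h^{d-2}$, which does not affect (4). The constants in (5) are unchanged, while now $S_0\le Ch$, $|K|\le Ch^d$ and $\int|K|\le Ch$.

Let $H_t$ be the kernel of $e^{-tS}$. For $th\le1$, the exponential series shows that $H_t$ differs by at most $Cth^d$ from the periodic Poisson kernel with parameter $\sigma t$. Therefore

$$|H_t(\xi)|\le Ct(t+|\xi|)^{-d}\quad(0<t\le1/h),\qquad\int H_t=e^{-tS_0}.\tag{13}$$

We use the following standard facts on the Lamé system (cf. [8, 11]), written in scale invariant form.

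- (a) Korn's inequality $\|\nabla v\|_0^2\le Ca(v,v)$ holds on $V'$.
- (b) The response $u\in V'$ to a volume load $q$ and a normal surface load $p$ satisfies
$$\|\nabla^2u\|_0+h\|\nabla u\|_0+h^2\|u\|_0\le C\big(\|q\|_0+\|S^{1/2}p\|_0\big).$$
- (c) If $u$ carries no load in a half-ball $B_r$ centered on the surface, then $|\nabla^2u|\le Cr^{-d/2}\|\nabla^2u\|_{0,B_r}$ in $B_{r/2}$. (Apply the local gradient estimate to the tangential derivatives, and use the equation for $\partial_d^2u$.)
- (d) The response $\mathcal G$ to a unit normal point load at the origin is smooth away from the origin, and near it differs by a smooth field from the Boussinesq or Flamant solution. In particular $|\nabla^k\mathcal G(\xi)|\le C_k|\xi|^{2-d-k}$ for $k\ge1$.

No mesh is needed on the whole layer. Let $M$ be the union of the elements meeting $U_5$. Let $V_h'$ be the closed subspace of those $v\in V'$ which on $M$ are continuous and piecewise polynomial of the given degree. Let $I_h$ denote nodal interpolation, and take a smooth cutoff $\omega$, fixed in the original units, that equals one on $U_6$ and is supported in $U_7$. Then
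$$\Pi v:=v-\omega v+I_h(\omega v)$$
maps $V'\cap H^2$ into $V_h'$ and preserves $Tv$. On each element, $v-\Pi v$ is bounded in $H^1$ by the $L^2$ norm of $\nabla^2(\omega v)$, and in $W^{1,\infty}$ by its maximum norm [3].

For $v\in V_h'$, let $v^M$ be the finite element function with the nodal values of $v$ in $M$ and zero at all other nodes. For a Lipschitz function $\phi$ put
$$[\phi v]:=\phi v-\phi v^M+I_h(\phi v^M)\in V_h'.$$
Subtracting a constant from $\phi$ and using the equivalence of norms of polynomials, we get on every element $\tau$

$$\|\phi v-[\phi v]\|_{1,\tau}\le C\sup_\tau|\nabla\phi|\;\|v\|_{0,\tau^*},\tag{14}$$

where $\tau^*$ is the union of the elements touching $\tau$.

Choose a smooth function $\delta_j$, supported in a boundary facet containing $\xi^j$, with $\langle\delta_j,P\rangle=P(\xi^j)$ for all polynomials $P$ of the given degree. A fixed bump times a polynomial will do, so its derivatives are uniformly bounded. Let $g_j\in V'$ be the response to the normal load $\delta_j$, let $g_j'$ be its $a$-orthogonal projection onto $V_h'$, and let $e_j:=g_j-g_j'$. Since $a(g_j',v)=(Tv)_j$ on $V_h'$, the compliance matrix of $V_h'$ is

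$$G'_{ij}=a(g_i',g_j')=\langle\delta_i,S^{-1}\delta_j\rangle-a(e_i,e_j).\tag{15}$$

The next proof follows the local error analysis of [13, 17].

**Lemma 4.** *With $O_r:=\{\xi\in\Omega':|\xi-\xi^j|>r\}$ we have*

$$\|\nabla e_j\|_{0,O_r}+r^{-1}\|e_j\|_{0,O_r}\le Cr^{-d/2}\qquad(r\ge1),\tag{16}$$

$$|a(e_i,e_j)|\le C\rho(\xi^i-\xi^j)\ln(2+|\xi^i-\xi^j|).\tag{17}$$

**Proof.** Split $e_j=e_j'+e_j''$ with $e_j':=g_j-\Pi g_j$ and $e_j''\in V_h'$. By (d), and by local regularity near the smooth load,

$$|e_j'(\xi)|+|\nabla e_j'(\xi)|\le C(1+|\xi-\xi^j|)^{-d}.\tag{18}$$

We omit the index $j$ for the moment and put $A_1(r):=\|\nabla e\|_{0,O_r}$, $A_0(r):=\|e\|_{0,O_r}$. Céa's lemma and (18) give $A_1(0)\le C$. If $u$ is the response to a volume load $q$ with $\|q\|_0=1$, then

$$\int e\cdot q=a(e,u-\Pi u).\tag{19}$$

So (b) gives $A_0(0)\le C$.

For $r\ge8$ take a cutoff $\phi$ that equals one on $O_r$, vanishes outside $O_{r/2}$, and has $|\nabla\phi|\le2/r$. Galerkin orthogonality yields
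$$a(e,\phi^2e)=a(e,\phi^2e')+a\big(e,\phi^2e''-[\phi^2e'']\big).$$
Put $\Theta(r):=r^{-d/2}+r^{-1}A_0(r/4)$. By (14) and (18) the right side is at most $C\Theta(r)A_1(r/4)$. By the product rule, $a(\phi e,\phi e)$ differs from $a(e,\phi^2e)$ by at most $C\Theta(r)(A_1(r/4)+\Theta(r))$. The inequalities of Korn and Young give

$$A_1(r)\le\tfrac1{16}A_1(r/4)+C\Theta(r).\tag{20}$$

If $\Theta(r)\le Cr^{-\alpha}$ with $\alpha\le3/2$, then (20) implies $A_1(r)\le Cr^{-\alpha}$, because $4^\alpha/16\le1/2$. We may take $\alpha=1$, which proves (16) for $d=2$.

For $d=3$ and $16\le r\le r_0/h$, take $q$ in (19) supported in $O_r$. The part of the right side over $O_{\sqrt r}$ is at most $CA_1(\sqrt r)\le Cr^{-1/2}$. By (b) and (c), the remaining part is at most $C(\sqrt r/r)^{3/2}$. Hence $A_0(r)\le Cr^{-1/2}$. This extends to all $r\ge1$ by monotonicity, since the layer has diameter at most $C/h$. Now $\alpha=3/2$ is admissible, and (16) follows.

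For (17) we may assume $r:=|\xi^i-\xi^j|\ge32$. Let $\phi_i$ equal one within distance $r/8$ of $\xi^i$, vanish beyond distance $r/4$, and satisfy $|\nabla\phi_i|\le8/r$. Define $\phi_j$ likewise, and put
$$\tilde e_i:=e_i-[\phi_je_i''],\qquad\tilde e_j:=e_j-[\phi_ie_j''].$$
The two corrections lie in $V_h'$ and have disjoint supports. Hence $a(\tilde e_i,\tilde e_j)=a(e_i,e_j)$.

Within distance $r/16$ of $\xi^i$ we have $\tilde e_i=e_i$ and $\tilde e_j=e_j'$. There $|\nabla e_j'|\le Cr^{-d}$ by (18), and summing (16) over dyadic shells gives $\int|\nabla e_i|\le C\ln r$. This region contributes at most $Cr^{-d}\ln r$, and so does the corresponding region about $\xi^j$. On the rest of the layer, $\nabla\tilde e_i$ and $\nabla\tilde e_j$ both have $L^2$ norm at most $Cr^{-d/2}$ by (14), (16) and (18). ∎

**Lemma 5.** *There are constants $t_0\ge1$ and $h_0>0$ such that for $h\le h_0$ the matrix $G'$ satisfies the hypotheses of Lemma 2 with $\beta=H_{t_0}$.*

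**Proof.** Define $E$ by (6), with $G'$ in place of $G$. We first prove positivity, with constants independent of $t_0\ge1$. For $\mu\in\mathbb R^n$ put
$$p_t:=\sum_j\mu_jH_t(\cdot-\xi^j),\qquad A:=\langle p_{t_0},S^{-1}p_{t_0}\rangle=\mu^T(G'-E)\mu.$$
Let $u\in V'$ be the response to the normal load $p_{2t_0}$. Then $\mu^TTu=A$. Since $\frac d{dt}\langle p_t,S^{-1}p_t\rangle=-2\|p_t\|_0^2$ and $\|p_t\|_0$ decreases,
$$a(u,u)\le A-2t_0\|p_{2t_0}\|_0^2.$$

Set $\theta:=t_0^{-1/2}$. By (13) we have $\|p_1\|_0\le C|\mu|$, and hence $\|S^{1/2}p_{2t_0}\|_0\le C\theta|\mu|$. So (b) gives $\|u-\Pi u\|_1\le C\theta|\mu|$.

Let $v^\mu$ be the finite element field with $Tv^\mu=\mu$ and all other nodal values zero. The field $v:=\Pi u+\theta v^\mu\in V_h'$ satisfies $\mu^TTv=A+\theta|\mu|^2$ and $\|v-u\|_1\le C\theta|\mu|$. The variational characterization of $G'$ and the trace inequality give
$$\begin{aligned}\mu^TG'\mu&\ge2\mu^TTv-a(v,v)\\&=2A+2\theta|\mu|^2-a(u,u)-2\langle p_{2t_0},(v-u)_d\rangle-a(v-u,v-u)\\&\ge A+2\theta|\mu|^2+2t_0\|p_{2t_0}\|_0^2-C\theta|\mu|\,\|p_{2t_0}\|_0-C\theta^2|\mu|^2\\&\ge A+(2\theta-C\theta^2)|\mu|^2.\end{aligned}$$
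We fix $t_0$ so large that $E\succeq\theta I$. Then we choose $h_0\le\min\{r_0/10,\,1/(2t_0)\}$ so small that $e^{-t_0S_0}\ge1/2$. By (13), $\beta$ has the required properties.

It remains to prove decay. Let $\gamma=\mathcal G_d(\cdot,0)$ be the kernel of $S^{-1}$ and $\gamma_0:=S^{-1}H_{2t_0}$. Then
$$\langle\beta_i,S^{-1}\beta_j\rangle=\gamma_0(\xi^i-\xi^j),\qquad\gamma-\gamma_0=\int_0^{2t_0}H_t\,dt.$$
We claim that

$$\big|\langle\delta_i,S^{-1}\delta_j\rangle-\gamma_0(\xi^i-\xi^j)\big|\le C\rho(\xi^i-\xi^j).\tag{21}$$

Let $r=|\xi^i-\xi^j|\ge4$. The $\delta_j$ reproduce linear functions, so Taylor's formula and (d) give $\langle\delta_i,S^{-1}\delta_j\rangle=\gamma(\xi^i-\xi^j)+O(r^{-d})$. By (13), $\gamma-\gamma_0$ is $O(r^{-d})$ there as well. For $r<4$ the left side of (21) is bounded, because convolution with $\gamma-\gamma_0$ has norm at most $2t_0$ on $L^2$, and the Fourier series of $\gamma_0$ shows $|\nabla\gamma_0|\le C$.

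By (15), (17) and (21), $E_{ij}^2/\rho(\xi^i-\xi^j)\le C(1+r)^{-d}\ln^2(2+r)$. These bounds are uniformly summable over separated subsets of a $(d-1)$-dimensional torus. ∎

From now on we use the original units.

**Theorem 1.** *Under (i)–(iii), the compliance matrix $G$ of the body satisfies (4) with a constant $C_0$ independent of the mesh.*

**Proof.** For $h>h_0$ the assertion follows from (3). Let $h\le h_0$, and let $\mu$ have support $N$ with $|(G\mu)_j|\le1$ on $N$. Choose $\mu'$ supported in $N$ with $(G'\mu')_N=(G\mu)_N$, and put $u':=\sum_j\mu_j'g_j'$.

We first bound the far field of $u'$. In the original units, $\delta_j$ has integral one, $\beta$ is the kernel of $e^{-t_0hS}$, and nodal forces acquire the factor $h^{d-2}$. Thus Lemmas 2 and 5 give
$$\sum_j|\mu_j'|\le Cnh^{d-2}\le C/h,\qquad\sum_j\mu_j'\beta_j=Sz\quad\text{with}\quad\|z\|_0\le C.$$
Let $\Phi$ be bounded in $C^2(\mathbb T)$. Then $S\Phi$ is bounded, so both $\langle\delta_j,\Phi\rangle$ and $\langle\beta_j,\Phi\rangle$ equal $\Phi(\xi^j)+O(h)$. Hence
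$$\Big|\sum_j\mu_j'\langle\delta_j,\Phi\rangle\Big|\le|\langle z,S\Phi\rangle|+C\le C.$$

Put $U:=U_5\setminus U_1$. For $\xi\in U$ we apply this to the components of $\mathcal G(\xi-\cdot)$ and $\nabla\mathcal G(\xi-\cdot)$, cut off between the distances $r_0/4$ and $r_0/2$ from $\Gamma_C$. We obtain $\|\sum_j\mu_j'g_j\|_{1,U}\le C$. In the original units (16) implies $\|e_j\|_{1,U}\le Ch$, and (d) gives $\|g_j\|_{1,U}\le C$. Therefore

$$\|u'\|_{1,U}\le C,\qquad\|g_j'\|_{1,U}\le C\quad(j=1,\dots,n).\tag{22}$$

Take a fixed smooth cutoff $\phi$ that equals one on $U_3$ and is supported in $U_4$. For $v$ in $V_h$ or in $V_h'$, the field $\Lambda v:=I_h(\phi v)$ belongs to both spaces. It coincides with $v$ on $U_2$ and satisfies $\|\Lambda v\|_{1,U}\le C\|v\|_{1,U}$. For $v\in V_h$ and $v'\in V_h'$ define
$$B(v,v'):=a(\Lambda v,v')-a(v,\Lambda v').$$
The integrands cancel on $U_2$ and vanish outside $U_5$. So $|B(v,v')|\le C\|v\|_{1,U}\|v'\|_{1,U}$.

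Let $u\in V_h$ be the response of the body to the forces $\mu$, and put $v:=u-\Lambda u'$. Since $(Tv)_N=0$, we have $a(v,u)=0$ and $a(\Lambda v,u')=0$. Hence $a(v,v)=B(v,u')$. Korn's inequality on $\Omega$ and (22) give $\|v\|_1\le C$, and thus $\|u\|_{1,U}\le C$. Finally, for every $i$,
$$|(G\mu)_i-(G'\mu)_i|=|B(u,g_i')|\le C.$$
So $G'\mu$ is bounded on $N$. By Lemmas 2 and 5 it is bounded at all nodes, and then so is $G\mu$. ∎

**Corollary 1.** *Under (i)–(iii) there is a constant $\chi\ge1$, independent of the mesh, such that for all diagonal $D\ge0$*

$$\|(Q+D)^{-1}D\|\le\chi,\qquad h^3\|(Q+D)^{-1}\|\le\chi,\qquad h\|Q\|\le\chi.\tag{23}$$

**Proof.** The first bound follows from Theorem 1 and Lemma 1. By (3) we have $\|G\|\le Ch^{-3}$ and $\|Q\|\le Ch^{-1}$. It remains to use $(Q+D)^{-1}=(I-(Q+D)^{-1}D)G$. ∎

## 4 Approximation of the primal-dual path

If $\hat x\le b$, then $\hat x$ solves (2). Otherwise we divide $\ell$ and $b$ by the largest penetration $\max_j(\hat x_j-b_j)$. So we assume

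$$\hat x-b\le\mathbf 1,\tag{24}$$

and errors are measured relative to this penetration. We use the exponential penalty of [6] with a constant weight,

$$F(x,s):=f(x)+h^3\sum_{j=1}^ns\exp\big((x_j-b_j)/s\big),\qquad s>0.\tag{25}$$

Its minimizer $x(s)$ is a smooth function of $s$. The dual path is
$$y(s):=h^3\exp((x(s)-b)/s)=Q(\hat x-x(s)).$$
Functions of vectors are understood componentwise, and $x^*$ denotes the solution of (2).

That exponentials admit a Newton analysis in norms other than the Hessian norm is known from [1, 4]; see also [10] for weighted norms in complementarity problems. Corollary 1 makes such an analysis uniform in the mesh.

**Theorem 2.** *Assume (i)–(iii) and (24). For all $s>0$,*

$$\|x(s)-\hat x\|\le2\chi,\qquad\|\dot x(s)\|\le\chi\ln\frac{6\chi^2}{h^4\min\{s,1\}},\tag{26}$$

*and $x(s)\to x^*$ for $s\to0+$. If $\|x-x(s)\|\le s$, then one Newton step for $F(\cdot,s)$ from $x$ gives a point $\tilde x$ with*

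$$\|\tilde x-x(s)\|\le\chi s^{-1}\|x-x(s)\|^2.\tag{27}$$

**Proof.** Put $u:=\exp((x(s)-b)/s)$ and $\bar u:=\exp((\hat x-\mathbf 1-b)/s)$. By (24), $0<\bar u\le\mathbf 1$. The mean value theorem gives $h^3(u-\bar u)=D(x(s)-\hat x+\mathbf 1)$ with a diagonal $D\ge0$. Hence
$$(Q+D)(x(s)-\hat x)=-D\mathbf 1-h^3\bar u,$$
and (23) yields the first bound in (26). It follows that $\|u\|\le2\chi^2h^{-4}$.

Now let $D:=h^3s^{-1}\operatorname{diag}(u)$. Differentiating the optimality condition gives
$$(Q+D)\dot x=D\ln u.$$
With $t:=\min\{s,1\}$, write $\ln u=q-q'$, where $q:=\ln\max\{u,t\}$ and $q':=\max\{0,\ln(t/u)\}$. Then $\|q\|\le\ln(2\chi^2h^{-4}/t)$. Since $0\le u_jq_j'\le t$, we also have $\|Dq'\|\le h^3$. So (23) gives the second bound in (26).

This bound is integrable at zero. Hence $x(s)$ and $y(s)\ge0$ converge for $s\to0+$. Since $x(s)-b=s\ln u$ with bounded $u$, the limits are feasible and complementary. They satisfy the Karush–Kuhn–Tucker conditions of (2), so $x(s)\to x^*$.

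For (27) put $r:=(x(s)-x)/s$ and $D:=h^3s^{-1}\operatorname{diag}\exp((x-b)/s)$. Subtracting $\nabla F(x(s),s)=0$ from Newton's equation leaves
$$(Q+D)(\tilde x-x(s))=sD\big(\exp(r)-\mathbf 1-r\big).$$
For $|r_j|\le1$ we have $0\le\exp(r_j)-1-r_j\le r_j^2$, and (23) completes the proof. ∎

## 5 Path-following Newton method

### Path-following Newton algorithm

**Step 1.** Choose $\varepsilon\in(0,1/2]$ and put
$$c_L:=\chi\ln\frac{12\chi^2}{h^4\varepsilon},\qquad\nu:=1-\frac1{8\chi c_L},\qquad s_0:=4\chi^2,\qquad k:=0.$$
Let $v^0\in V_h$ be the unconstrained minimizer of the energy.

**Step 2.** With $x^k:=Tv^k$ and $y^k:=h^3\exp((x^k-b)/s_k)$, find $v^{k+1}\in V_h$ such that

$$a(v^{k+1},v)+\sum_{j=1}^ny_j^k\Big(1+\frac{(Tv^{k+1}-x^k)_j}{s_k}\Big)(Tv)_j=\ell(v)\qquad\forall v\in V_h.\tag{28}$$

**Step 3.** Put $s_{k+1}:=\nu s_k$ and increase $k$ by one. Stop if $s_k\le\varepsilon$, and otherwise return to Step 2.

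Equation (28) is a linear elasticity problem with springs at the contact nodes. It minimizes the elastic energy plus the quadratic Taylor polynomial of the penalty term. Therefore $x^{k+1}=Tv^{k+1}$ is the Newton iterate for $F(\cdot,s_k)$ from $x^k$.

**Theorem 3.** *Assume (i)–(iii). For every load and every gap vector normalized by (24), the algorithm stops after*

$$k^*\le\big\lceil8\chi c_L\ln(4\chi^2/\varepsilon)\big\rceil\le C\ln\frac1{h\varepsilon}\,\ln\frac1\varepsilon\tag{29}$$

*Newton steps. With the solution $v^*$ of (1),*

$$\|x^{k^*}-x^*\|\le2c_L\varepsilon,\qquad\|v^{k^*}-v^*\|_1\le Ch^{-1/2}c_L\varepsilon.\tag{30}$$

*In particular, both errors can be brought below any $\varepsilon'\in(0,1/2]$ in $O(\ln^2(1/(h\varepsilon')))$ steps.*

**Proof.** The count (29) follows from $s_k=\nu^ks_0$. Since $\nu\ge7/8$, we have $s_k\ge\varepsilon/2$ for $k\le k^*$. On this range $c_L$ is a Lipschitz constant of the path, by (26). We claim that

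$$\|x^k-x(s_k)\|\le\frac{s_k}{2\chi},\qquad k=0,\dots,k^*.\tag{31}$$

For $k=0$ this is the first bound in (26). If it holds for some $k<k^*$, then (27) gives
$$\|x^{k+1}-x(s_{k+1})\|\le\frac{s_k}{4\chi}+c_L(1-\nu)s_k=\frac{3s_k}{8\chi}\le\frac{s_{k+1}}{2\chi}.$$

Integration of (26) yields $\|x(s_{k^*})-x^*\|\le(c_L+\chi)\varepsilon$. With (31) and $c_L\ge3\chi$ we obtain the first bound in (30). Both $v^{k^*}$ and $v^*$ minimize the energy for their own values of $Tv$. Hence
$$a(v^{k^*}-v^*,v^{k^*}-v^*)=(x^{k^*}-x^*)^TQ(x^{k^*}-x^*),$$
and (3) gives the second bound. For the last assertion take $\varepsilon=c(h\varepsilon')^2$. ∎

**Remark 1.** Any upper bound for $\chi$ may be used in Step 1, but the proof does not give a useful numerical value. The choice $\chi=\ln(1/h)$ is valid on all sufficiently fine meshes and keeps the count polylogarithmic.

We finally show that the barrier embeddings of [6] do not allow a comparable factor $\nu$. Replace the penalty term in (25) by $\sum_j\varphi(x_j-b_j,s)$, where

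$$\frac\partial{\partial t}\varphi(t,s)=\kappa\,(s/|t|)^{p+1}\quad(t<0),\qquad\varphi(t,s)=+\infty\quad(t\ge0),\tag{32}$$

with any weight $\kappa>0$. This is the logarithmic barrier for $p=0$ and the $p$-th power barrier for $p>0$. We keep the notation $F$ and $x(s)$.

**Theorem 4.** *Assume (i)–(iii) with $d=3$ and $n\ge c_0h^{-2}$, and let $p\ge0$. There is a constant $C_1$, depending also on $c_0$ and $p$, with the following property. If $0<\nu\le1-C_1h^{1/(p+2)}$, then for every load and every $s>0$ there is a gap vector $b$ for which the full Newton step for $F(\cdot,\nu s)$ from $x(s)$ leaves the domain of the barrier (32).*

**Proof.** Put $\theta:=\nu^{p+1}$ and $A:=Q+\theta h^2I$. Some $v\in V_h$ of bounded energy has $Tv=\mathbf 1$, so $\mathbf 1^TA\mathbf 1\le C$. By the Cauchy–Schwarz inequality $\mathbf 1^TA^{-1}\mathbf 1\ge cn^2$. Hence there is an index $i$ with $h^2(A^{-1}\mathbf 1)_i\ge c$. The embedding $H^1\subset L^6$ and an inverse estimate give $(Tv)_i^2\le Ch^{-1}a(v,v)$ on $V_h$. Thus $(A^{-1})_{ii}\le G_{ii}\le C/h$.

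Choose slacks $t_j>0$ such that $(p+1)\kappa s^{p+1}t_j^{-p-2}$ equals $h^2$ for $j\ne i$ and $h^2+h$ for $j=i$. Let $\bar t$ be the slack belonging to the value $h^2$. Then $t_i\le h^{1/(p+2)}\bar t$. The multipliers $y_j:=\kappa(s/t_j)^{p+1}$ satisfy
$$y=\frac{h^2\bar t}{p+1}\mathbf 1+\alpha\,\mathbf e_i\qquad\text{with }\alpha\ge0.$$
For $b:=\hat x-Gy+t$ we have $x(s)=b-t$. At this point $F(\cdot,\nu s)$ has gradient $-(1-\theta)y$ and Hessian $A+\theta h\,\mathbf e_i\mathbf e_i^T$. So component $i$ of the Newton step is
$$\frac{(1-\theta)(A^{-1}y)_i}{1+\theta h(A^{-1})_{ii}}\ge\frac{c\,(1-\nu)}{p+1}\,\bar t.$$
This exceeds $t_i$ if $C_1$ is large enough. ∎

**Remark 2.** For small $s$ these data satisfy (24). A fixed factor $\nu$ that is safe for all obstacles therefore needs at least $ch^{-1/(p+2)}$ steps to halve the barrier parameter. The exponential penalty needs $O(\ln(1/(h\varepsilon)))$. Theorem 4 makes no statement about adaptive, damped or primal-dual variants.

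**Remark 3.** The proof of Theorem 1 relies on the positive kernel of Lemma 3. It does not cover friction, general anisotropy near $\Gamma_C$, curved contact surfaces, contact zones reaching an edge, or meshes that are strongly graded within the contact zone.
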